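\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\plu}{plu}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rest}{\mathrm{rest}}

\title{New Barriers for Metric Voting\\ with a Tournament and One Random Ballot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the metric distortion problem, voters rank candidates by distance in an
unknown metric space, and a voting rule must choose a candidate whose average
distance to the voters is nearly minimal. Charikar, Ramakrishnan, Wang, and Wu
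were the first to achieve distortion bounded below $3$. Their rules read only
the weighted tournament of pairwise comparisons and the ranking of one random
voter. The best of them, with distortion at most $2.753$, draws a shortlist
from the tournament and lets that voter pick from it. Rules that read all the
rankings have since reached $2.1248$. How much of this progress is possible
within the original design?

We prove two lower bounds, both for an unbounded number of candidates. Every
rule that elects a random voter's favorite from a random shortlist, whose
distribution depends only on the weighted tournament, has distortion more than
$2.564$. Every rule that reads only the weighted tournament and one random
ranking, however it uses them, has distortion at least $7/3$.

The second bound is nearly tight. We give a rule of this kind with distortion
at most $12/5$ on all metrics, and at most $7/3$ on the two-valued biased
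metrics, which include those used in the lower bound.
\end{abstract}

\section{Introduction}

A ranked ballot says which candidates a voter prefers, but not by how much.
Metric distortion \cite{ABEPS18} measures the cost of this omission. Voters and
candidates lie in a metric space, each voter ranks the candidates by distance,
and a voting rule sees only the rankings. The distortion of the rule is the
worst-case ratio between the expected average distance from the voters to the
winner and the average distance to the best candidate.

\paragraph{Two weak sources of information.}
The optimal distortion of deterministic rules is $3$ \cite{ABEPS18,GHS20}. The
same number limits randomized rules that see only the \emph{weighted
tournament}, that is, the fraction of voters preferring $i$ to $j$ for each
pair $i,j$ \cite{GKM17}. It is also the distortion of Random Dictatorship,
which consults one random voter \cite{AP17,FFG16}. Charikar, Ramakrishnan, Wang,
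and Wu \cite{CRWW24} discovered that these two sources together give distortion
$2.753$. They describe their rules as ``almost'' weighted tournament rules, and
point out that such rules can be implemented by sampling. We call them
\emph{one-ballot rules}.

Their best rule mixes Maximal Lotteries with RaDiUS, which runs Random
Dictatorship on a weighted uncovered set. This mixture has a more specific
form: it draws a set of candidates using the tournament, and the random voter
chooses from that set. We call such a rule a \emph{shortlist rule}.

\paragraph{Progress with more information.}
Frank \cite{Fra26} and Ye \cite{Ye26} lowered the upper bound to $5/2$ by
replacing RaDiUS with a veto process that involves all the voters. Shah
\cite{Sha26} and Cai, Frank, Hastings, Ramakrishnan, Wang, and Ye \cite{CFHRWY26}
went much further using variants of stable lotteries. The latter obtain
$2.1248$, close to the lower bound of $2.1126$ due to Charikar and Ramakrishnan
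\cite{CR22}. All of these improvements use more than the tournament and one
ballot. For one-ballot rules, and for shortlist rules, the best published
bounds that we know of are still $2.1126$ and $2.753$.

\begin{question}
Could better shortlists, or a better use of the sampled ballot, bring the
approach of \cite{CRWW24} close to the optimal distortion?
\end{question}

We show that neither can, and we determine the best distortion of one-ballot
rules to within $1/15$.

\subsection{Our Results and Techniques}

\paragraph{Shortlists cannot reach $2.564$.}
Theorem~\ref{thm:short} shows that every shortlist rule has distortion at least
$1+2\beta^*>2.564$, where $\beta^*\in(\frac12,1)$ solves
$\beta\ln\frac{\beta}{1-\beta}=1$. Thus no choice of mixing weights, and no
other tournament solution in place of the uncovered set, recovers even $5/2$.
If the shortlist is a deterministic function of the tournament, the bound rises
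to $3$, which Random Dictatorship attains. The idea is that a voter who is
offered many poor candidates can be made to choose one of them, with almost no
effect on the tournament.

\paragraph{One ballot cannot beat $7/3$.}
Our main result, Theorem~\ref{thm:main}, is a lower bound of $7/3$ for all
one-ballot rules. This separates them from unrestricted rules. For each
candidate $o$ we build an election in which $o$ is optimal, and all these
elections have the same tournament. About a third of the voters rank $o$ first,
and nearly all the others rank first a candidate that $o$ beats by about two to
one. The difficulty is that the rule sees a whole ranking. The rest of the
ballot must compensate for the many first places of $o$ without revealing $o$.
We achieve this by taking the candidates to be the arcs of a layered graph. The
compensation then takes place near one arc, and can be hidden among decoys.

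\paragraph{Anchored Lotteries.}
In that construction, the rule has to choose between the sampled voter's
favorite and the candidates that beat it. This suggests starting from the
favorite and adding its strongest challengers until no candidate beats the
resulting lottery by too much. Theorem~\ref{thm:upper} shows that this rule has
distortion at most $12/5$. On two-valued biased metrics its distortion is at
most $7/3$, so for those metrics our lower bound is exact. For general metrics
we do not close the gap between $7/3$ and $12/5$.

\subsection{Further Related Work}

The closest earlier lower bound is that of Goel, Krishnaswamy, and Munagala
\cite{GKM17} for weighted tournament rules. From it we take the idea of
elections that share a tournament but have different optima. Our metrics are
the $(0,1,2,3)$-metrics of \cite{CR22}, and canceling pairwise margins with
reversed ballots goes back to McGarvey \cite{McG53}. Appendix~A of
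\cite{CRWW24} shows that RaDiUS alone cannot beat $3$; Theorem~\ref{thm:short}
extends this conclusion to every deterministic shortlist rule.

Another way to go beyond pairwise comparisons is to use aggregate preferences
over $k$-tuples of candidates \cite{CRTW25}. For triples the optimal distortion
is $7/3$ \cite{CFHRWY26}. Although the constant is the same, the information is
incomparable with ours. One ballot does not determine the statistics of
triples, and those statistics do not determine the distribution of a random
voter's first choice \cite{HHT24}. Rules that sample a few voters but do not
know the tournament are studied in \cite{GAX17,FGMP19}.

\section{Preliminaries and Notation}

\paragraph{Elections.}
An election has a finite set $V$ of voters, a finite set $C$ of candidates, and
a strict ranking $\succ_v$ of $C$ for each $v\in V$. We write $s_{i\succ j}$
for the fraction of voters who prefer $i$ to $j$, $s_{I\succ j}$ for the
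fraction who prefer every member of $I$ to $j$, and $\plu(i)$ for the fraction
who rank $i$ first. The weighted tournament is
$\mathbf s=(s_{i\succ j})_{i\ne j}$. A \emph{lottery} is a distribution on $C$.

\paragraph{Distortion.}
A pseudometric $d$ on $V\cup C$ is \emph{consistent} with the election if
$i\succ_v j$ implies $d(i,v)\le d(j,v)$. The social cost of $i$ is
$\SC(i)=\E_{v\sim V}[d(i,v)]$. A voting rule maps each election to a lottery
$D$. It has distortion at most $c$ if
$\E_{j\sim D}[\SC(j)]\le c\min_i\SC(i)$ for every election and every consistent
pseudometric.

\begin{definition}
A \emph{one-ballot rule} picks a uniformly random voter $v$ and draws the
winner from a lottery $\varphi_{\mathbf s}(\succ_v)$, where $\varphi$ is an
arbitrary function of the weighted tournament and of one ranking.

A \emph{shortlist rule} is a one-ballot rule that draws a nonempty set
$U\subseteq C$, independently of $v$, from a distribution determined by
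$\mathbf s$, and elects $v$'s favorite in $U$. It is a \emph{deterministic
shortlist rule} if $\mathbf s$ determines $U$.
\end{definition}

Our lower bounds also allow the rule to depend on $|V|$. Weighted tournament
rules such as Maximal Lotteries are shortlist rules with $|U|=1$. RaDiUS with a
fixed parameter is a deterministic shortlist rule, and Random Consensus Builder
\cite{CRWW24} is a one-ballot rule. One-ballot rules and shortlist rules are
both closed under mixing, even with weights that depend on $\mathbf s$.

\section{Biased Metrics and Nearly Invisible Changes}

We first recall the framework of \cite{CR22,CRWW24}. Fix an election, a
candidate $i^*$, and a vector $x\in\mathbb R_{\ge0}^C$ with $x_{i^*}=0$. For
$t\ge0$ and a lottery $D$ with probabilities $p_j$, define
\begin{align*}
\rho_v&=\max_{i\succeq_v j}(x_i-x_j), & r(t)&=\Pr_{v\sim V}[\rho_v>t],\\
I_t&=\{i:x_i\le t\}, & \ell(D,t)&=\sum_{j\notin I_t}s_{I_t\succ j}\,p_j .
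\end{align*}
Let $R=\int_0^\infty r(t)\,dt$ and $L(D)=\int_0^\infty\ell(D,t)\,dt$.

\begin{proposition}[{\cite{CR22}; \cite[Section~3 and Appendix~D]{CRWW24}}]
\label{prop:biased}
The distances $d(i^*,v)=\rho_v/2$ and
$d(j,v)=\rho_v/2+\min_{k:\,j\succeq_v k}x_k$ extend to a consistent
pseudometric, the \emph{biased metric} of $x$. In it, $2\SC(i^*)=R$ and
$\E_{j\sim D}[\SC(j)]-\SC(i^*)=L(D)$. If $L(D)\le\lambda R$ for all $i^*$ and
$x$, then $D$ has distortion at most $1+2\lambda$ in every consistent
pseudometric.
\end{proposition}

A biased metric is \emph{two-valued} if all nonzero entries of $x$ are equal.
Our lower bounds use only the case $x_o=0$ and $x_j=1$ for all $j\ne o$. Here
$R=1-\plu(o)$, so a lottery with distortion at most $1+2\lambda$ satisfies
\begin{equation}\label{eq:simple}
\sum_{j\ne o}s_{o\succ j}\,p_j\le\lambda\,(1-\plu(o)).
\end{equation}

We need many elections with \emph{exactly} the same tournament, and we obtain
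them by repairing small errors. All random rankings below have rational
probabilities, and all error parameters $\delta$ are rational. For a random
ranking $\sigma$, let $M(\sigma)$ be the matrix with entries
$\Pr[i\succ_\sigma j]-\frac12$ off the diagonal and $0$ on it. Let $\mathcal K$
be the set of all such matrices. It is closed under rational convex
combinations, and also under negation, since rankings can be reversed. Call
$\sigma$ and $\sigma'$ \emph{$\delta$-close} if
$M(\sigma)-M(\sigma')\in\delta\mathcal K$. By the closure properties, closeness
is preserved when $\delta$ increases, and errors add along a sequence of
changes.

\begin{lemma}\label{lem:block}
Give each candidate an old score and a new score in some totally ordered set,
with no ties between different candidates. Let $B_1,\dots,B_N$ be disjoint sets
of candidates. Let $\sigma$ rank by old scores. Let $\sigma'$ use new scores on
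one uniformly random set $B_i$ and old scores elsewhere. Then $\sigma$ and
$\sigma'$ are $(8/N)$-close.
\end{lemma}

\begin{proof}
Let $Q(p)$ be the matrix $M$ of the ranking in which each $B_i$ independently
uses its new scores with probability $p$. Each entry depends on at most two of
the sets, so $Q$ is a polynomial of degree at most $2$. Therefore
\[
N\bigl(M(\sigma')-M(\sigma)\bigr)=Q'(0)=4Q(\tfrac12)-3Q(0)-Q(1)\in8\mathcal K.
\qedhere
\]
\end{proof}

By averaging, the lemma also holds when the scores and the sets are random,
provided that the index $i$ is uniform given them.

\begin{proposition}\label{prop:repair}
Suppose that for each $o\in C$ we have random rankings $\widehat\sigma_o$ and
$\sigma_o$ such that
\begin{enumerate}
\item[(i)] for $i\ne j$, the probability
$w(i,j)=\Pr[i\succ_{\widehat\sigma_o}j]$ does not depend on $o$;
\item[(ii)] $\sigma_o$ is $\delta$-close to $\widehat\sigma_o$;
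\item[(iii)] $\sigma_o$ ranks $o$ first with probability at least $\alpha_o$.
\end{enumerate}
Set $w(o,o)=0$. Then there is a weighted tournament $\mathbf s$ such that every
one-ballot rule with distortion at most $1+2\lambda$ on two-valued biased
metrics satisfies, for every $o$,
\begin{equation}\label{eq:master}
\E_{\sigma\sim\sigma_o}\,\E_{j\sim\varphi_{\mathbf s}(\sigma)}[w(o,j)]
\le\lambda(1+\delta)(1-\alpha_o+\delta).
\end{equation}
\end{proposition}

\begin{proof}
Choose a random ranking $\tau_o$ with
$\delta M(\tau_o)=M(\widehat\sigma_o)-M(\sigma_o)$. Let $\mathcal E_o$ be an
election whose ballots follow $\sigma_o$ with probability $1/(1+\delta)$ and
$\tau_o$ otherwise. Clearing denominators gives all these elections the same
number of voters. In each of them
$s_{i\succ j}=(w(i,j)+\delta/2)/(1+\delta)$, so they share one tournament
$\mathbf s$. In $\mathcal E_o$, the left side of \eqref{eq:simple} is at least
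$(1+\delta)^{-2}$ times the left side of \eqref{eq:master}, and
$1-\plu(o)\le(1-\alpha_o+\delta)/(1+\delta)$.
\end{proof}

\section{Warm-up: Shortlist Rules Cannot Reach $2.564$}

Let $\beta^*$ be the solution in $(\frac12,1)$ of
$\ln\frac{\beta}{1-\beta}=\frac1\beta$. It is unique, since the left side
increases and the right side decreases, and $0.782<\beta^*<0.783$.

\begin{theorem}\label{thm:short}
Every shortlist rule has distortion at least $1+2\beta^*>2.564$. Every
deterministic shortlist rule has distortion at least $3$.
\end{theorem}

Fix an integer $N\ge5$ and rational numbers
$\frac12=\beta_0\le\beta_1\le\dots\le\beta_N<1$. There are $N^4$ \emph{groups}
of candidates. Each group has $N^4$ \emph{rows}, and each row has one candidate
of each \emph{grade} $1,\dots,N$. Write $\beta(j)=\beta_l$ if $j$ has grade
$l$. The \emph{natural order} of a group lists its candidates row by row. For a
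candidate $o$, we generate a ballot as follows.

\begin{framed}
\begin{center}\textbf{The Ballot $\sigma_o$ for Shortlist Rules}\end{center}
\begin{enumerate}
\item Draw $\theta$ uniformly from $(0,1)$. Fix an order of the groups that
starts with the group of $o$. Rank the groups in this order if
$\theta<\frac12$, and in the reverse order otherwise.
\item Call $j\ne o$ \emph{raised} if $\theta>\beta(j)$. Within each group, put
the raised candidates first, in reverse natural order, and then the others, in
natural order.
\item Call the voter \emph{loyal} if $\theta<1-\beta(o)$. A loyal voter moves
$o$ to the top.
\item Put each $j\ne o$ independently into one of $N$ blocks, uniformly at
random. Move one uniformly random block to the top (just below $o$ if the voter
is loyal), in decreasing order of $w(o,j)$, with ties broken in a fixed way.
\end{enumerate}
\end{framed}

Here $w$ denotes the pairwise probabilities of the ranking $\widehat\sigma_o$
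produced by Steps 1--3. Let us check that they do not depend on $o$. A loyal
voter has $\theta<\frac12$, so Step 3 only moves $o$ within its group, and only
when nobody is raised. Hence $w(i,j)=\frac12$ for candidates in different
groups. Now let $i$ precede $j$ in the natural order of a group. If $j\ne o$,
then $j$ is above $i$ exactly when $j$ is raised. If $j=o$, then $j$ is above
$i$ exactly when the voter is loyal. In both cases $w(i,j)=\beta(j)$.

By Lemma~\ref{lem:block}, applied to Step 4, Proposition~\ref{prop:repair}
holds with $\delta=8/N$ and $\alpha_o=1-\beta(o)$. For a nonempty set $U$, let
$c(o,U)$ be the expectation of $w(o,j)$, where $j$ is the favorite of
$\sigma_o$ in $U$. A shortlist rule with distortion at most $1+2\lambda$
therefore gives a single distribution of $U$ such that
\begin{equation}\label{eq:short}
\E_U[c(o,U)]\le\lambda(1+\delta)(\beta(o)+\delta)\qquad\text{for every }o.
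\end{equation}

\begin{claim}\label{clm:rows}
Fix a nonempty set $U$. For at least a $1-1/N$ fraction of the rows, there is
an $h\in\{0,\dots,N\}$ such that the candidate $o$ of grade $l$ in the row
satisfies
\[
c(o,U)\ge(1-e^{-N})\cdot
\begin{cases}\beta_h\beta_l&\text{if }l\le h,\\ \beta_h&\text{if }l>h.\end{cases}
\]
\end{claim}

\begin{proof}
If $U$ meets at most $N^2$ groups, then $c(o,U)=\frac12$ for every $o$ in the
remaining groups, and we take $h=0$ there. So assume that $U$ meets more than
$N^2$ groups.

For each group and each grade, mark the last $N^2$ members of $U$ with that
group and grade, or all of them if there are fewer. At most $N^3$ rows of each
group contain a marked candidate. Consider any other row. Let $h$ be the
largest grade of a member of $U$ in it, or $0$ if there is none.

For each $o$ in the row, at least $N^2$ candidates $j\in U\setminus\{o\}$ have
$w(o,j)=\beta_h$. They lie in later rows of the same group if $h\ge1$, and in
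other groups if $h=0$. Independently of $\theta$, the block moved in Step 4
contains one of them with probability at least $1-(1-1/N)^{N^2}\ge1-e^{-N}$. In
that event the voter chooses some $j$ with $w(o,j)\ge\beta_h$, unless she is
loyal and $o\in U$. She is loyal with probability $1-\beta_l$, and $o\notin U$
if $l>h$.
\end{proof}

It remains to choose the numbers $\beta_l$ so that no value of $h$ is good for
the rule.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $\mu$ be the measure with density $\frac{1}{2y^2(1-y)}$ on
$[\frac12,\beta^*]$. By the definition of $\beta^*$,
\[
\int d\mu=\frac12\Bigl(2-\frac1{\beta^*}+\ln\frac{\beta^*}{1-\beta^*}\Bigr)=1,
\qquad
\int y\,d\mu=\frac12\ln\frac{\beta^*}{1-\beta^*}=\frac1{2\beta^*}.
\]
For $0\le l\le N$, define $y_l\in[\frac12,\beta^*]$ by
$\mu([\frac12,y_l])=l/N$. Take $\beta_l=\lceil Ny_l\rceil/N$ for $l\ge1$. Then
\[
\frac1N\sum_{l=1}^h(1-\beta_l)\le\int_{1/2}^{y_h}(1-y)\,d\mu
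=1-\frac1{2y_h}\le1-\frac1{2\beta_h}.
\]
Thus, in each row given by Claim~\ref{clm:rows}, the average of $c(o,U)$ is at
least
\[
(1-e^{-N})\,\beta_h\Bigl(1-\frac1N\sum_{l=1}^h(1-\beta_l)\Bigr)
\ge\frac{1-e^{-N}}2 .
\]
Averaging \eqref{eq:short} over all $o$ and letting $N\to\infty$ gives
$\frac12\le\lambda/(2\beta^*)$, so $\lambda\ge\beta^*$.

If $U$ is deterministic, take instead $\beta_l=(N+l-1)/(2N)$ for $l\ge1$, and
consider one row given by Claim~\ref{clm:rows}. If $h<N$, let $o$ be its
candidate of grade $h+1$, and if $h=N$, its candidate of grade $N$. In both
cases $c(o,U)\ge(1-e^{-N})(\beta(o)-\frac1{2N})$. Since $\beta(o)\ge\frac12$,
letting $N\to\infty$ in \eqref{eq:short} gives $\lambda\ge1$.
\end{proof}

\section{One-Ballot Rules Cannot Beat $7/3$}

The ballots of the previous section reveal a great deal about $o$, which a
shortlist rule cannot use. Against a general one-ballot rule, we have to hide
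$o$.

\begin{theorem}\label{thm:main}
Every one-ballot rule has distortion at least $7/3$, even on two-valued biased
metrics.
\end{theorem}

\subsection{The Construction}

Fix an integer $k\ge2$ and let $N=k^2$. Take four disjoint layers of $N$
vertices, indexed by $\mathbb Z_4$. The candidates are the $4N^2$ arcs that go
from a vertex in one layer to a vertex in the next. Let $\In(u)$ and $\Out(u)$
be the sets of arcs entering and leaving $u$. For distinct arcs $i,j$, define
\[
w(i,j)=\begin{cases}
2/3&\text{if $i\in\Out(u)$ and $j\in\In(u)$ for some }u,\\
1/3&\text{if $i\in\In(u)$ and $j\in\Out(u)$ for some }u,\\
1/2&\text{otherwise.}
\end{cases}
\]

We use three random \emph{background} rankings. One is uniform. For the other
two, fix a parity, and note that each arc has exactly one endpoint in a layer
of that parity. Go through the vertices $u$ of those two layers in uniformly
random order, and for each one list $\Out(u)$ and then $\In(u)$, each in
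uniformly random order. We say that this background is \emph{sorted at} those
vertices. An arc of $\Out(u)$ is always above an arc of $\In(u)$ in the
background sorted at $u$. Every other comparison, in each background, goes
either way with probability $\frac12$. So the equal mixture of the three
backgrounds has pairwise probabilities $w$.

A \emph{fan} consists of an arc $a=(u',u)$ and a sequence of distinct vertices
$z_1,\dots,z_k$ in the layer after $u$. Write $o_i=(u,z_i)$,
$Z_i^-=\In(z_i)\setminus\{o_i\}$, and $Z_i^+=\Out(z_i)$. In the rankings below,
``$\rest$'' stands for all candidates not otherwise listed, and every set is
ordered internally by the background.

\begin{framed}
\begin{center}\textbf{The Ballot of a Fan}\end{center}
Choose one of three modes uniformly at random.
\begin{itemize}
\item \emph{Mode 1.} Use the background sorted at $u$, and rank
$a\succ\rest\succ\{o_1,\dots,o_k\}$.
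\item \emph{Mode 2.} Use the background sorted at $u'$, and hence at every
$z_i$. With probability $\frac12$ each, rank
\[
a\succ\Out(u')\setminus\{a\}\succ\In(u')\succ\rest
\quad\text{or}\quad
a\succ\In(u')\succ\rest\succ\Out(u')\setminus\{a\}.
\]
\item \emph{Mode 3.} Use the uniform background. Independently for each $i$,
choose an upper list $A_i$ and a lower list $B_i$:
\[
\begin{array}{c|cc}
\text{probability}&A_i&B_i\\\hline
1/2&Z_i^-&o_i\\
1/4&Z_i^-&Z_i^+\succ o_i\\
1/4&Z_i^+\succ o_i&Z_i^-
\end{array}
\]
Then rank
\[
a\succ\In(u')\succ A_1\succ\dots\succ A_k\succ\rest
\succ B_1\succ\dots\succ B_k\succ\In(u)\setminus\{a\}.
\]
\end{itemize}
\end{framed}

For a candidate $o$, let $\sigma_o$ be the ballot of a random fan, chosen as
follows. First choose the \emph{role} of $o$: with probability $\frac13$ it is
$a$, and with probability $\frac2{3k}$ each it is $o_1,\dots,o_k$. Then choose
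uniformly among the fans in which $o$ has this role. In particular, $\sigma_o$
ranks $o$ first with probability $\frac13$.

\subsection{The Tournament Hides the Optimum}

The ballot of a fan is obtained from its background by moving some arcs to
slots above or below the rest. We attribute each move to a vertex. The moves of
$\In(u')$ and $\Out(u')$, including that of $a$, belong to $u'$. The moves of
$o_i$, $Z_i^-$, and $Z_i^+$ belong to $z_i$. The move of $\In(u)$ in Mode 3
belongs to $u$.

Let $\widehat\sigma_o$ be generated like $\sigma_o$, but with only the moves
that belong to the two endpoints of $o$. When the moves of $u'$ are omitted,
$a$ is treated like every other member of $\In(u)$.

\begin{claim}\label{clm:close}
The random rankings $\sigma_o$ and $\widehat\sigma_o$ are
$\frac8{k-1}$-close.
\end{claim}

\begin{proof}
Condition on the role of $o$, the mode, the background, and the coin flips
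within the mode. These are independent of the $k$ vertices of the fan that are
not endpoints of $o$. Reveal those vertices one at a time, and perform the
moves of each as it is revealed.

At each step, the new vertex is uniform over at least $N-k$ vertices of one
layer. The sets of arcs incident to these vertices are disjoint, and only arcs
incident to the chosen vertex move. Let the score of an arc be the pair
consisting of its slot and its position in the background, ordered
lexicographically. Its new score is the score it would get if its endpoint in
this layer were chosen. By Lemma~\ref{lem:block}, each step has error at most
$8/(N-k)$. The total error is at most $8k/(N-k)=8/(k-1)$.
\end{proof}

\begin{claim}\label{clm:exact}
For every $o$, the pairwise probabilities of $\widehat\sigma_o$ are exactly
$w$.
\end{claim}

\begin{proof}
Let $T^-$ and $T^+$ be the arcs other than $o$ that enter and leave the tail of
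$o$. Define $H^-$ and $H^+$ likewise for the head of $o$. These four sets are
disjoint. Let $G$ be the set of remaining arcs other than $o$. The distribution
of $\widehat\sigma_o$ is given below, with probabilities in units of
$\frac1{18}$. In lines 1--4 the role of $o$ is $a$, and in lines 5--9 it is
some $o_i$.
\[
\begin{array}{c|c|c|l|l}
\text{line}&\text{mode}&\text{weight}&\text{background}&\text{ranking}\\\hline
1&1&2&\text{sorted at head}&o\succ\rest\\
2&2&1&\text{sorted at tail}&o\succ T^+\succ T^-\succ\rest\\
3&2&1&\text{sorted at tail}&o\succ T^-\succ\rest\succ T^+\\
4&3&2&\text{uniform}&o\succ T^-\succ\rest\succ H^-\\\hline
5&1&4&\text{sorted at tail}&\rest\succ o\\
6&2&4&\text{sorted at head}&\rest\\
7&3&2&\text{uniform}&H^-\succ\rest\succ o\succ T^-\\
8&3&1&\text{uniform}&H^-\succ\rest\succ H^+\succ o\succ T^-\\
9&3&1&\text{uniform}&H^+\succ o\succ\rest\succ H^-\succ T^-
\end{array}
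\]

First compare $o$ with an arc $j$. Lines 1--4 give $o$ weight $6$, and line 5
gives it nothing. Line 6 gives it $0$ if $j\in H^+$ and $2$ otherwise. Lines
7--9 give it $4$ if $j\in T^-$, $0$ if $j\in H^+$, and $1$ otherwise. The
totals are $12$ for $j\in T^-$, $6$ for $j\in H^+$, and $9$ otherwise, as
required.

Now consider pairs that do not contain $o$. Each background has total weight
$6$, so it suffices to show that the moves have no net effect. Pairs within one
of the five sets are never reordered. The remaining pairs are affected only in
lines 2--4 and 7--9. Before the moves, each affected comparison goes either way
with probability $\frac12$, except that $T^+$ is surely above $T^-$ in lines 2
and 3. All the effects are listed here.
\begin{itemize}
\item Against $H^-$, $H^+$, or $G$, an arc of $T^-$ gains $2$ in lines 2--4 and
loses $2$ in lines 7--9.
\item Against $T^-$, an arc of $T^+$ loses $1$ in line 3, loses $1$ in line 4,
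and gains $2$ in lines 7--9.
\item Against $H^-$, $H^+$, or $G$, an arc of $T^+$ gains $\frac12$ in line 2
and loses $\frac12$ in line 3.
\item Against $T^+$, $H^+$, or $G$, an arc of $H^-$ gains $\frac32$ in lines 7
and 8 and loses $\frac32$ in lines 4 and 9.
\item Against $T^+$ or $G$, an arc of $H^+$ loses $\frac12$ in line 8 and gains
$\frac12$ in line 9.
\end{itemize}
In every case the effects cancel.
\end{proof}

\subsection{The Ballot Hides the Optimum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a one-ballot rule with distortion at most $1+2\lambda$ on two-valued
biased metrics. By Claims~\ref{clm:close} and~\ref{clm:exact},
Proposition~\ref{prop:repair} applies with $\delta=8/(k-1)$ and
$\alpha_o=\frac13$.

Choose $o$ uniformly from $C$, draw $\sigma\sim\sigma_o$, and draw
$j\sim\varphi_{\mathbf s}(\sigma)$. Given any of the $k+1$ roles of $o$, the
fan is uniform over all fans. The ballot is generated from the fan alone, and
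$j$ from the ballot alone. Hence the role of $o$ is independent of the pair
consisting of the fan and $j$, and
\[
\E[w(o,j)\mid\text{fan},j]=\frac13\,w(a,j)+\frac2{3k}\sum_{i=1}^k w(o_i,j).
\]
If $j=a$, this equals $\frac23\cdot\frac23=\frac49$. If $j\ne a$, then
$w(a,j)\ge\frac13$. Moreover $w(o_i,j)\ge\frac12$ unless
$j\in\{o_i\}\cup\Out(z_i)$, and this happens for at most one $i$. So the
expression is at least $\frac19+\frac{k-1}{3k}=\frac49-\frac1{3k}$.

Averaging \eqref{eq:master} over $o$, we conclude that
\[
\frac49-\frac1{3k}\le\lambda(1+\delta)\Bigl(\frac23+\delta\Bigr).
\]
Letting $k\to\infty$ gives $\lambda\ge\frac23$, which is distortion $7/3$.
\end{proof}

\section{A Nearly Matching Rule}

In this section we follow the conventions of \cite{CRWW24} for lotteries. We
set $s_{i\succ i}=\frac12$, extend $s_{i\succ j}$ bilinearly to lotteries, and
write $D(X)$ for the lottery $D$ conditioned on a set $X$ of positive
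probability. Throughout,
\[
b=\frac5{54}\qquad\text{and}\qquad B=\frac12+b=\frac{16}{27}.
\]

\begin{definition}
A lottery $D$ is \emph{anchored at} $a$ if $s_{i\succ D}\le B$ for every
candidate $i$, with equality for every $i\ne a$ in the support of $D$.
\end{definition}

\begin{framed}
\begin{center}\textbf{Anchored Lotteries}\end{center}
\begin{itemize}
\item Using the weighted tournament, fix a lottery $D_a$ anchored at $a$ for
each candidate $a$.
\item Ask a uniformly random voter for her first choice $a$, and draw the
winner from $D_a$.
\end{itemize}
\end{framed}

\begin{theorem}\label{thm:upper}
Anchored Lotteries is a one-ballot rule with distortion at most $7/3$ on
two-valued biased metrics, and at most $12/5$ on all metrics.
\end{theorem}

\subsection{Properties of Anchored Lotteries}

Existence follows from the standard fixed-point argument for variational
inequalities \cite{HS66}.

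\begin{proposition}
For every candidate $a$, some lottery is anchored at $a$.
\end{proposition}

\begin{proof}
Let $A_{ij}=B-s_{i\succ j}$ and $|z|=\sum_i z_i$, so that
$z^{\top}Az=b|z|^2$. Let $K=\{z\in\mathbb R^C_{\ge0}:|z|\le\frac1{2b}\}$, and
let $e_a$ be the unit vector of $a$. By Brouwer's theorem, some $z\in K$ is the
Euclidean projection onto $K$ of $z-y$, where $y=A(e_a+z)$. This means that
$(z'-z)^{\top}y\ge0$ for all $z'\in K$.

Taking $z'=0$ gives $0\ge z^{\top}y\ge b|z|^2-(1-B)|z|$, so
$|z|\le(1-B)/b<\frac1{2b}$. We may therefore take $z'=z+\varepsilon e_i$ for a
small $\varepsilon>0$, which gives $y_i\ge0$ for all $i$. Since
$z^{\top}y\le0$, we have $y_i=0$ whenever $z_i>0$. Thus $(e_a+z)/(1+|z|)$ is
anchored at $a$.
\end{proof}

Let $D$ be anchored at $a$, and let $X$ be a set of probability $P>0$. From the
definition and the identity $s_{D\succ D}=\frac12$, we get $p_a>0$ and
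\begin{equation}\label{eq:values}
s_{D(X)\succ D}=\begin{cases}B&\text{if }a\notin X,\\ B-b/P&\text{if }a\in X.\end{cases}
\end{equation}
The next two lemmas adapt the analysis of Maximal Lotteries in
\cite[Theorem~1]{CRWW24}.

\begin{lemma}\label{lem:compare}
Let $D$ be any lottery, let $J$ have probability $P>0$, and let $i\notin J$. If
at least a $1-r$ fraction of the voters rank $i$ above all of $J$, then
\[
s_{i\succ D}-s_{D(J)\succ D}\ge\frac{P+p_i}2-r .
\]
\end{lemma}

\begin{proof}
For a voter $v$, let $q_v(j)=p_j/2+\sum_{k:\,j\succ_v k}p_k$, so that
$s_{j\succ D}=\E_v[q_v(j)]$. Let $\bar q_v$ be the mean of $q_v(j)$ over
$j\sim D(J)$. Averaged over $j\sim D(J)$, the mass of $J$ above $j$, counting
half of $p_j$, is $P/2$. So if $v$ ranks $i$ above all of $J$, then
$q_v(i)-\bar q_v\ge(P+p_i)/2$. For every other voter we still have
$q_v(i)\ge p_i/2$ and $\bar q_v\le1-P/2$, so the difference is at least
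$(P+p_i)/2-1$. Average over $v$.
\end{proof}

Define
\[
F(p)=p-\frac{2bp}{1-2p}\quad(0\le p<\tfrac12),
\qquad
g(r)=b+\frac{r+\sqrt{r^2+2b}}2 .
\]

\begin{lemma}\label{lem:layer}
Fix a biased metric and $t\ge0$. Let $D$ be anchored at $a$, and let $P$ be the
probability of $J=C\setminus I_t$.
\begin{enumerate}
\item[(a)] We have $\ell(D,t)\le\min\{B,g(r(t))\}$.
\item[(b)] If $x_a\le t$ and $P>0$, then $P<1$,
$s_{D(J)\succ D(I_t)}=\frac12+\frac b{1-P}$, and
\[
\ell(D,t)\le F(P/2),\qquad P/2\le r(t),\qquad P/2\le r(t-x_a)-\sqrt{2b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $I=I_t$. If $P=0$ then $\ell(D,t)=0$, so assume $P>0$. If $P<1$, then
$s_{I\succ j}\le s_{D(I)\succ j}$ for $j\in J$, and so
$\ell(D,t)\le P\,s_{D(I)\succ D(J)}$. Every voter with $\rho_v\le t$ ranks
$i^*$ above all of $J$. Since $s_{i^*\succ D}\le B$, Lemma~\ref{lem:compare}
gives
\begin{equation}\label{eq:opt}
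B-s_{D(J)\succ D}\ge P/2-r(t).
\end{equation}

Suppose that $a\in I$. Then $P<1$, and by \eqref{eq:values},
\[
B=s_{D(J)\succ D}=P/2+(1-P)\,s_{D(J)\succ D(I)}.
\]
This gives the stated value of $s_{D(J)\succ D(I)}$, and hence
$\ell(D,t)\le F(P/2)$. By \eqref{eq:opt}, $P/2\le r(t)$. Next, every voter with
$\rho_v\le t-x_a$ ranks $a$ above all of $J$. Lemma~\ref{lem:compare} with
$i=a$, together with \eqref{eq:values}, gives
\[
r(t-x_a)\ge\frac P2+\frac{p_a}2+\frac b{p_a}\ge\frac P2+\sqrt{2b}.
\]
This proves (b). Part (a) follows in this case from
$\ell(D,t)\le P/2\le\min\{\frac12,r(t)\}$.

Suppose now that $a\in J$. If $P=1$, then $\ell(D,t)\le s_{i^*\succ D}\le B$.
If $P<1$, then $B=s_{D(I)\succ D}=(1-P)/2+P\,s_{D(I)\succ D(J)}$. Either way,
$\ell(D,t)\le b+P/2\le B$. By \eqref{eq:values} and \eqref{eq:opt},
$b/P\ge P/2-r(t)$. So $P\le r(t)+\sqrt{r(t)^2+2b}$, which proves (a).
\end{proof}

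\subsection{Two-Valued Metrics: Distortion $7/3$}

\begin{proof}[Proof of the first bound in Theorem~\ref{thm:upper}]
By scaling, let $x\in\{0,1\}^C$. Both $r(t)$ and $\ell(D,t)$ are constant on
$[0,1)$ and vanish afterwards, so we consider $t=0$ and write $r=r(0)$. By
Lemma~\ref{lem:layer}(a), sampled voters with $\rho_v=1$ contribute at most
$Br$ to $L$.

The other voters, a $1-r$ fraction, rank all of $I_0$ above all of
$J=C\setminus I_0$. Let $a\in I_0$ be the first choice of one of them, and
apply Lemma~\ref{lem:layer}(b) to $D=D_a$. We may assume $P>0$. Let
$y=s_{D(J)\succ D(I_0)}$. Then $B<y\le r$ and $P=(y-B)/(y-\frac12)$, and
$F(P/2)=P(1-y)$. Therefore
\[
(1-r)\,\ell(D_a,0)\le\frac{(1-y)^2(y-B)}{y-\frac12}
\le\frac2{27}\,y\le\frac2{27}\,r .
\]
The middle inequality follows from the identity
\[
\tfrac2{27}\,y\,(y-\tfrac12)-(1-y)^2(y-\tfrac{16}{27})
=(y-\tfrac23)^2(\tfrac43-y).
\]
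So these voters together contribute at most $\frac2{27}r$. In total,
$L\le(\frac{16}{27}+\frac2{27})r=\frac23R$.
\end{proof}

\subsection{All Metrics: Distortion $12/5$}

Lemma~\ref{lem:layer}(b) bounds $P$ in two ways. We use the bound involving
$r(t-x_a)$ for voters close to $i^*$, and mostly the bound involving $r(t)$ for
the others.

\begin{proof}[Proof of the second bound in Theorem~\ref{thm:upper}]
For $y>0$ and any $\kappa$, we have $1/y\ge2\kappa-\kappa^2y$. Since
$F(p)=p+b-b/(1-2p)$, it follows that
$F(p)\le b(\kappa-1)^2+(1-2b\kappa^2)p$. The choices
$\kappa=\frac75,2,\frac73$ give
\begin{equation}\label{eq:tangent}
F(p)\le\min\{0.015+0.64p,\ 0.093+0.26p,\ 0.165\}.
\end{equation}
Let $\gamma=0.43<\sqrt{2b}$, and define
\[
\psi(r)=\mathbf 1[r>\gamma]\cdot
\min\{0.015+0.64(r-\gamma),\ 0.093+0.26(r-\gamma)\}.
\]

Fix a biased metric. For the analysis, replace each voter by five copies, which
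changes none of the fractions involved. Call the two fifths of the voters with
the smallest $\rho_v$ \emph{inner}, and the others \emph{outer}. The outer
voters with $\rho_v\le t$ form a $\max\{0.6-r(t),0\}$ fraction of all voters.

Let $a$ be the first choice of voter $v$. Then $x_a\le\rho_v$. For $t<\rho_v$
we bound $\ell(D_a,t)$ by Lemma~\ref{lem:layer}(a). For $t\ge\rho_v$,
Lemma~\ref{lem:layer}(b) and \eqref{eq:tangent} give
\[
\ell(D_a,t)\le\begin{cases}
\psi(r(t-x_a))&\text{if $v$ is inner},\\
0.015\cdot\mathbf 1[r(t-x_a)>\gamma]+\min\{0.64\,r(t),\,0.15\}
&\text{if $v$ is outer}.
\end{cases}
\]
Here we used that either $P=0$ and $\ell(D_a,t)=0$, or $r(t-x_a)>\gamma$.

Integrate over $t$. The terms involving $r(t-x_a)$ are nonnegative, so we may
shift their variable by $x_a$ and extend their range of integration to
$[0,\infty)$. Averaging over $v$, the output lottery satisfies
$L\le\int_0^\infty\Phi(r(t))\,dt$, where
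\begin{align*}
\Phi(r)={}&r\min\{B,g(r)\}+\max\{0.6-r,0\}\cdot\min\{0.64r,\,0.15\}\\
&+0.4\,\psi(r)+0.009\cdot\mathbf 1[r>\gamma].
\end{align*}

It remains to check that $\Phi(r)\le0.7r$ on $[0,1]$. We have $\Phi(0)=0$ and
$B<0.593$. The function $g$ is convex, with $g(0)<0.308$, $g(0.25)<0.467$, and
$g(0.43)<0.612$.
\begin{itemize}
\item For $0<r\le0.25$, we have $\Phi(r)/r\le g(r)+0.64(0.6-r)$. This is
convex, and is below $0.692$ at both endpoints.
\item For $0.25\le r\le0.43$, we have $\Phi(r)/r\le g(r)+0.09/r-0.15$. This is
convex, and is below $0.677$ at both endpoints.
\item For $0.43<r\le0.6$,
\begin{align*}
\Phi(r)&\le0.593r+0.15(0.6-r)+0.4\bigl(0.015+0.64(r-0.43)\bigr)+0.009\\
&=0.699r-0.00508 .
\end{align*}
\item For $0.6\le r\le1$,
\[
\Phi(r)\le0.593r+0.4\bigl(0.093+0.26(r-0.43)\bigr)+0.009
=0.697r+0.00148\le0.7r .
\]
\end{itemize}
Hence $L\le0.7R$ for every biased metric. By Proposition~\ref{prop:biased}, the
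distortion is at most $12/5$.
\end{proof}

\section{Discussion}

We showed that the optimal distortion of shortlist rules lies between $2.564$
and the $2.753$ of \cite{CRWW24}, and that the optimal distortion of one-ballot
rules lies between $7/3$ and $12/5$. Since unrestricted rules achieve $2.1248$
\cite{CFHRWY26}, the three classes have three different optimal values. Several
questions remain.
\begin{itemize}
\item Is $7/3$ the optimal distortion of one-ballot rules on all metrics? By
Theorem~\ref{thm:upper}, a larger lower bound would need biased metrics with at
least three values. On two-valued metrics, the sampled voter's first choice is
as useful as her whole ranking. We do not know whether this holds in general.
\item Is $1+2\beta^*$ attained by a shortlist rule?
\item What can be achieved with the tournament and two random ballots? Our
construction relies on there being only one, since two ballots with the same
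first choice identify the optimum with high probability. More generally, can a
number of ballots that is independent of $|C|$ come arbitrarily close to the
unrestricted optimum?
\end{itemize}

\end{document}
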